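# On Solution Functions of Cone Programs: Exact Representation and the Collapse of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions are computed exactly by convex optimization layers whose data depend affinely on the input. We prove that *(1)* the solution functions of exponential cone programs are precisely the functions definable in the real exponential field, *(2)* second-order cone programs give precisely the semialgebraic functions, and linear programs precisely the piecewise rational ones, and *(3)* in each case a network of any depth can be replaced by a single layer, at a cost in size that we determine for linear programs. The target function need not be continuous or bounded. Consequently, for every parametric optimization problem written with arithmetic, exp and log, convex or not, one convex cone program returns a global minimizer at every parameter value where a minimizer exists.

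## 1 Introduction

A convex optimization layer sends an input $x\in\mathbb R^d$ to the solution of a cone program,

$$\pi(x)=\arg\min_z\ \{\,c(x)^\top z\ :\ A(x)z+b(x)\in\mathcal K\,\}.\tag{1}$$

Here $A,b,c$ are affine in $x$, and $\mathcal K$ is a product of cones from a fixed library. Disciplined parametrized programming (DPP) reduces every layer to this form (Agrawal et al. 2019). We regard trainable parameters as further coordinates of $x$.

Jin et al. (2023) began a systematic study of these *solution functions*. They proved universal approximation, reproduced polynomials by stacking linear programs, and showed that solution functions and their compositions are definable in an o-minimal structure. Their work leaves two questions:

**(1)** Which functions are solution functions, with no error allowed?

**(2)** Does depth enlarge this class?

As they point out, the first question is trivial if the objective is unrestricted, since one can minimize $\|z-f(x)\|$. In (1), however, a few fixed cones and bilinear terms must supply all the nonlinearity. Definable functions look much more general. They include roots of nonconvex systems and solutions of nested min-max problems, and they may have no closed form. We show that definability is nevertheless the only obstruction.

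### Why ask for exact representations?

**Inverse problems and control.** Inverse optimization assumes that observed decisions solve a program from a chosen family. An exact characterization says when this assumption can hold. It also says which nonlinear predictive control laws are solutions of convex programs.

**Bi-level formulations.** A convex inner problem is often adopted as a simplifying assumption. By our results, this assumption alone places no restriction on a definable inner response.

**Architecture design.** A designer can add layers or add cones. Only the choice of cones affects which functions are representable. Depth affects the size of the representation.

### Contributions

- We characterize the solution functions of linear, second-order cone and exponential cone programs, for single layers and for networks (Theorem 1). For the standard cones, this is a converse to the definability theorem of Jin et al.
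- We obtain exact convex reformulations of all definable nonconvex problems, uniformly in their parameters. We also show that semidefinite layers compute nothing beyond second-order cone layers (Corollaries 1 and 2).
- We show that merging $L$ linear programming layers of size $s$ costs $(\Theta(s))^L$ in the worst case (Theorem 2).

### Related work

**Inverse optimality.** Baes, Diehl, and Necoara (2008) realize continuous control laws by convex programs whose objective is a general convex function built from the target. Hempel, Goulart, and Lygeros (2015) realize every continuous piecewise affine function by a linear program. Amos and Kolter (2017) study the expressiveness of quadratic layers. Recent work on differences of linear programs addresses size in the piecewise linear setting (Hertrich and Loho 2024; Black et al. 2026). Mis, Lassas, and de Hoop (2025) represent bounded semialgebraic functions by networks that integrate a differential equation. We know of no earlier characterization for nonlinear cone programs of the form (1).

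**Conic representations.** Tarasov and Vyalyi (2008) simulate arithmetic circuits by semidefinite programs. Exact convex formulations of training are known for particular architectures (Pilanci and Ergen 2020; Prakhya and Yurtsever 2026). For convex *sets* there are strong obstructions. The $3\times3$ semidefinite cone has no second-order cone lift (Fawzi 2019), and some convex semialgebraic sets have no semidefinite lift (Scheiderer 2018). These obstructions do not carry over to solution functions, where the input may multiply the variables. We use the standard tools of duality and homogenization (Ben-Tal and Nemirovski 2001).

**Tame geometry.** We build on the model completeness theorem of Wilkie (1996) and on the valuation theory of o-minimal fields. Our final compactness argument follows the scheme by which van den Dries, Macintyre, and Marker (1994) express definable functions piecewise by terms. Their terms use all restricted analytic functions as primitives, and those are unavailable here. Newton arguments for exponential systems appear in Macintyre and Wilkie (1996), and Berarducci and Gallinaro (2026) lift solutions of such systems from residue fields.

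## 2 Preliminaries

### Model classes

A set is *definable* if it is described by a first-order formula over $\mathbb R$ using $+,\times,<,\exp$ and real constants. The corresponding structure is the real exponential field $\mathbb R_{\exp}$. A set is *semialgebraic* if $\exp$ is not needed. A function is definable or semialgebraic when its graph is.

A function is *piecewise rational* if its domain has a finite semialgebraic partition such that, on each piece, every coordinate is a quotient of polynomials with nonvanishing denominator.

### Cone programs and networks

We use $\mathbb R_+$ and the two cones

$$\mathcal Q=\{(a,b,c):a,b\ge0,\ ab\ge c^2\},\qquad \mathcal E=\operatorname{cl}\{(u,s,v):s>0,\ se^{u/s}\le v\}.$$

A *linear program* (LP) uses only $\mathbb R_+$. A *second-order cone program* (SOCP) may also use $\mathcal Q$, and an *exponential cone program* (ECP) may use all three cones. The cone $\mathcal E$ alone can express the other two (Chandrasekaran and Shah 2017). Equations are written as pairs of inequalities.

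Program (1) *represents* $f:X\to\mathbb R^m$ if, for every $x\in X$, it has a minimizer and the first $m$ coordinates of every minimizer equal $f(x)$. Its *size* is the total number of variables, rows and nonzero coefficients. *Slater's condition* holds at $x$ if some feasible $z$ puts $A(x)z+b(x)$ in the interior of every factor $\mathcal Q$ and $\mathcal E$.

A *network of depth* $L$ is a composition of $L$ represented functions. This covers the acyclic architectures of Jin et al., because parallel programs can be concatenated, and equations can apply affine maps and carry values forward.

## 3 Exact representation through the lens of definability

**Theorem 1.** *Let $f:X\to\mathbb R^m$, where $X\subseteq\mathbb R^d$ is semialgebraic in (a) and (b), and definable in (c).*

*(a) An LP represents $f$ if and only if $f$ is piecewise rational.*

*(b) An SOCP represents $f$ if and only if $f$ is semialgebraic.*

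*(c) An ECP represents $f$ if and only if $f$ is definable in $\mathbb R_{\exp}$.*

*The same equivalences hold for networks of such programs. In (b) and (c), the program can be chosen to have exactly one minimizer at every $x\in X$, and to have integer coefficients if $f$ is defined without real constants.*

Complete proofs are in the appendix. The construction has three ingredients.

- **Layers can be merged.** Duality turns a program into a feasibility system that forces one variable to equal $f(x)$. Homogenizing that system expresses multiplication by $f(x)$, which is what the next layer needs.
- **Accurate guesses can be made exact.** A nonsingular solution of a system of exponential polynomial equations is a corner of a convex relaxation. Given a sufficiently accurate guess, a finite difference of two optimal values recovers the solution exactly.
- **Finitely many layers supply the guesses.** This is the main difficulty. The required accuracy is unbounded near singular inputs, while the program must stay fixed. We work in a field with infinitesimals and use induction on the number of variables. Functions of fewer variables give a coarse guess, and polynomial equations refine it.

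**Corollary 1 (Nonconvex problems).** *Let the objective $g(z;x)$ and the feasible set $R(x)$ be definable. There is one ECP whose unique minimizer begins with a global minimizer of $g(\cdot\,;x)$ over $R(x)$, at every $x$ where one exists. If $g$ and $R$ are semialgebraic, an SOCP suffices.*

For example, fix a sample size and an architecture built from ReLU, sigmoid and softmax units. Globally optimal weights, whenever they exist, are returned by a single ECP whose data are affine in the training set. Likewise, a finite-horizon predictive controller with polynomial dynamics, costs and constraints is the solution function of one SOCP.

**Corollary 2 (Other cones).** *Every network of semidefinite programs is represented by one SOCP. Every network over definable cones, including semidefinite, power and quantum relative entropy cones, is represented by one ECP. No such network represents $\sin$ on $[0,1]$.*

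The three classes in Theorem 1 are distinct, as $\sqrt x$ and $e^x$ on $[0,1]$ show. The theorem concerns expressiveness only. Its proof gives no size bound, and the merged programs generally fail Slater's condition, so it does not provide an efficient method for nonconvex optimization.

## 4 The role of depth

Depth adds no functions, but it can shorten their descriptions.

**Theorem 2.** *There is an absolute constant $C$ with the following properties.*

*(a) Suppose a network has depth $L$, and each layer has size at most $s$ and satisfies Slater's condition at every input it receives. Then one program of size at most $(Cs)^L$, over the same cones, represents the network. For LPs, Slater's condition is automatic.*

*(b) For $k\ge2$, the function $x^{k^L}$ on $[0,1]$ is computed by $L$ LP layers of size at most $Ck$. Every single LP representing it has at least $k^L$ variables.*

With nonlinear cones and a compact domain, ordinary neural networks can be merged much more cheaply. Consider a computation

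$$u_i=\ell_i(x)+\sum_{j<i}a_{ij}v_j,\qquad v_i=h_i(u_i),\qquad i=1,\dots,n,\tag{2}$$

where $\ell_i$ is affine and $h_i(t)$ is one of $t^2$, $e^t$, $-\log t$ and $\max(t,0)$. Such computations include products, softmax attention and normalization with a positive denominator.

**Proposition 1.** *Suppose (2) is defined at every point of a compact set $X$. There are constants $\lambda_i>0$ such that, for all $x\in X$, its result is the unique minimizer of $\sum_i\lambda_iv_i$ subject to the linear equations in (2) and $v_i\ge h_i(u_i)$. This ECP satisfies Slater's condition.*

The relaxation is the one used for input convex networks (Amos, Xu, and Kolter 2017). Exact-penalty weights remove the need for sign conditions on the $a_{ij}$.

## 5 Conclusion

A single convex layer over the standard cones represents every function definable in the real exponential field, and no network of such layers represents anything else. It remains open how small the program can be for a given defining formula, and which continuous functions admit programs that are stable under perturbation.

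# Appendix

## A A calculus of solution functions

Fix one of the three kinds of program. A system $A(x)z+b(x)\in\mathcal K$ *pins* $f$ on $X$ if, for each $x\in X$, it is solvable and every solution begins with $f(x)$. It then represents $f$ with objective zero. Tuples of pinned functions are pinned by placing systems side by side. The next two constructions preserve integrality of the coefficients.

**Lemma 1.** *Suppose a program of size $s$ has a minimizer and satisfies Slater's condition at every $x\in X$. Then its optimal value, and any function it represents, are pinned on $X$ in size $O(s)$.*

*Proof.* The dual optimum is attained with no gap (Rockafellar 1970, §31). Hence $z$ is a minimizer exactly when some $y$ satisfies

$$A(x)z+b(x)\in\mathcal K,\quad y\in\mathcal K^*,\quad A(x)^\top y=c(x),\quad c(x)^\top z+b(x)^\top y=0.$$

The data remain affine in $x$. No new cones are needed, because $\mathbb R_+^*=\mathbb R_+$ and

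$$\mathcal Q^*=\{(\alpha,\beta,\gamma):(2\alpha,2\beta,\gamma)\in\mathcal Q\},\qquad \mathcal E^*=\{(\alpha,\beta,\gamma):(\alpha-\beta,-\alpha,\gamma)\in\mathcal E\}.$$

To pin the value, add a variable $t=c(x)^\top z$. ∎

**Lemma 2.** *If $g:X\to Y$ is pinned in size $s_1$, and $f$ is pinned on $Y$ in size $s_2$, then $f\circ g$ is pinned on $X$ in size $O(s_1s_2)$.*

*Proof.* Let $A(x)w+b(x)\in\mathcal K$ pin $g$. Fix $x\in X$ and a solution $w^0$. For $\sigma\ge0$, consider

$$A(x)w+\sigma b(x)\in\mathcal K.\tag{3}$$

This has the solution $\sigma w^0$. We claim that every solution satisfies $w_k=\sigma g_k(x)$ for each output index $k$. For $\sigma>0$, divide by $\sigma$. For $\sigma=0$, the point $w^0+w$ solves the original system, so $w_k=0$.

The system for $f$ contains its input $y$ only through terms $y_k$ and $y_kz_j$. Replace each term $y_k$ by $w_k$, using a copy of (3) with $\sigma=1$. For each term $y_kz_j$, take two copies of (3) with variables $(w^\pm,\sigma^\pm)$, impose $\sigma^\pm\ge0$ and $z_j=\sigma^+-\sigma^-$, and substitute $w_k^+-w_k^-$.

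The new constraints are solvable for every $z$, and they force $w_k^+-w_k^-=g_k(x)z_j$. So the feasible $z$ are exactly those of the system for $f$ at $y=g(x)$. We used $O(s_2)$ copies of (3). ∎

Let $\mathcal P$ be the set of functions $\mathbb R^d\to\mathbb R$, for all $d\ge0$, that are pinned on all of $\mathbb R^d$ with integer coefficients. By Lemma 2, $\mathcal P$ is closed under composition.

**Lemma 3.** *The set $\mathcal P$ contains all integer polynomials, the indicators $\mathbf 1[x\ge0]$ and $\mathbf 1[x=0]$, and a function equal to $1/x$ for $x\neq0$. For SOCPs and ECPs, it contains for each $k\ge2$ a function equal to $x^{1/k}$ for $x>0$. For ECPs, it also contains $\exp$ and a function equal to $\log x$ for $x>0$.*

*Proof.* Affine functions are pinned by one equation, and the product by $z_1=x_1z_2$, $z_2=x_2$. Next,

$$\mathbf 1[x\ge0]=\max\{z:0\le z\le1,\ xz\ge0\},$$

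which is the switching device of Jin et al. Lemma 1 applies to it, and $\mathbf 1[x=0]=\mathbf 1[-x^2\ge0]$. The equation $yz=1$ pins $1/y$ for $y\ne0$, and we compose it with $y=x+\mathbf 1[x=0]$.

For $y>0$,

$$y^{1/k}=\max\{t_1:t_0=1,\ t_k=y,\ (t_{j-1},t_{j+1},t_j)\in\mathcal Q\ \text{ for }0<j<k\}.$$

Indeed, if $t_1>0$ then all $t_j$ are positive and the ratios $t_{j+1}/t_j$ are nondecreasing, so $t_1^k\le y$. Equality holds for $t_j=y^{j/k}$. A Slater point is $t_j=y^{j/k}2^{-j(k-j)}$.

Also $e^x=\min\{v:(x,1,v)\in\mathcal E\}$ and $\log y=\max\{u:(u,1,y)\in\mathcal E\}$, and both programs satisfy Slater's condition. Apply Lemma 1. For roots and logarithms, compose with the function in $\mathcal P$ that equals $x$ for $x>0$ and $1$ otherwise. ∎

## B Proofs in Section "Exact representation through the lens of definability"

### B.1 Necessity, and the case of linear programs

For any program (1), consider the inputs at which minimizers exist and agree on their first $m$ coordinates. This set, and the function represented on it, have first-order descriptions in terms of $\mathcal K$. They are therefore semialgebraic for LPs and SOCPs, and definable for ECPs. Both classes are closed under composition, which proves necessity in (b) and (c), including for networks.

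Now take an LP with $n_z$ variables. A nonempty optimal set contains a minimal face of the feasible polyhedron. That face is the solution set of a subsystem of the constraints, turned into equations. Choose a maximal nonsingular square submatrix of this subsystem and set the other variables to zero. Cramer's rule gives a minimizer

$$z_j=p_j(x)/q(x),\qquad \deg p_j,\ \deg q\le n_z.\tag{4}$$

There are finitely many such formulas, and each is defined and optimal on a semialgebraic set. So the represented function is piecewise rational, and this property is preserved by composition.

Conversely, the indicator of a semialgebraic set is a polynomial in indicators $\mathbf 1[p(x)\ge0]$. By Lemmas 2 and 3, with real constants allowed, every piecewise rational function is pinned by a linear system. This proves (a).

### B.2 Nonsingular solutions as corners

Let $\mathcal R$ be the real ordered field in case (b), and $\mathbb R_{\exp}$ in case (c). Fix an $\aleph_1$-saturated elementary extension $M$ of $\mathcal R$. Thus first-order statements transfer between $\mathcal R$ and $M$, and any countable, finitely satisfiable family of first-order conditions has a solution in $M$. Below, $\|\cdot\|$ denotes the $\ell_1$ norm and its induced matrix norm.

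Each function in $\mathcal P$ is definable in $\mathcal R$ without constants, so it extends to $M$. Call $F\subseteq M$ *$\mathcal P$-closed* if it is closed under all these functions. By Lemma 3, such an $F$ is a subfield. The core of the proof is the following statement.

**Proposition 2.** *Every $\mathcal P$-closed set $F$ is an elementary substructure of $M$.*

Fix such an $F$ until the end of B.3. A zero of a square system is *nonsingular* if the Jacobian there is invertible. A *standard system* has the form

$$G(u)=Au+Bh(u)-b=0,\qquad h(u)=(h_1(u_1),\dots,h_\nu(u_\nu)),$$

where $A,B$ are $\nu\times\nu$ matrices and each $h_j(t)$ is $t^2$ or $e^t$. In case (b) only squares occur.

**Lemma 4.** *Let $\Lambda\supseteq\mathbb Q$ be a subring of $M$. Let $w$ be a zero of a square system of polynomials over $\Lambda$ in the variables $w_j$ and the exponentials $e^{w_i}$, $i\in I$. Then $w$ extends to a zero $u^*$ of a standard system over $\Lambda$ with the same Jacobian determinant up to sign. The coordinates of $u^*$ are polynomials over $\Lambda$ in the $w_j$ and $e^{w_i}$, $i\in I$. Moreover, $h_j=\exp$ only at copies of the $w_i$ with $i\in I$.*

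*Proof.* Evaluate the polynomials step by step, with a new variable for each intermediate result. Apply each exponential to a fresh copy of $w_i$, and give every other variable the function $t^2$. Form products using $4yy'=(y+y')^2-(y-y')^2$.

Each new variable then equals a $\Lambda$-affine combination of earlier $u_j$ and $h_j(u_j)$, and the original equations become linear. The Jacobian of the new equations in the new variables is unitriangular. By the chain rule, its Schur complement is the original Jacobian. ∎

**Lemma 5.** *Let $u^*\in M^\nu$ be a nonsingular zero of a standard system over $F$. Put*

$$p_j^*=h_j'(u_j^*),\qquad J=A+B\operatorname{diag}(p^*),\qquad \kappa=\|J^{-1}\|(1+\|B\|).$$

*Suppose there are $\delta,R\in F$ and $p\in F^\nu$ with $0<\delta\le1/(2\kappa)$, $R\ge\|u^*\|$ and $\|p-p^*\|_\infty\le\delta$. Then $u^*\in F^\nu$.*

*Proof.* As a function of real arguments $(A,B,b,q,R)$, define

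$$W=\min_{u,v}\Big\{\sum_j(v_j-q_ju_j)+\|Au+Bv-b\|\ :\ v_j\ge h_j(u_j),\ |u_j|\le|R|\Big\}.$$

The minimum is attained, since $u$ is bounded and the objective is coercive on the feasible set. After adding epigraph variables for the norm, this is a program (1) with input $(A,B,b,q,|R|)$. Slater's condition holds at $u=0$, $v_j=2$. By Lemmas 1–3, $W\in\mathcal P$. By transfer, $W$ is given by the same minimum in $M$.

Now fix $A,B,b,R$ as in the statement and write $W(q)$. For feasible $(u,v)$, set

$$\Delta=u-u^*,\qquad g_j=v_j-h_j(u_j^*)-p_j^*\Delta_j,\qquad r=Au+Bv-b.$$

Convexity gives $g_j\ge0$. Since $r=J\Delta+Bg$, we have $\|\Delta\|\le\kappa(\|r\|+\|g\|)$. The objective at $(u,v)$ exceeds its value at the feasible point $(u^*,h(u^*))$ by

$$\|g\|+\|r\|-(q-p^*)^\top\Delta\ \ge\ (1-\kappa\|q-p^*\|_\infty)(\|g\|+\|r\|).$$

So $W(q)=\sum_jh_j(u_j^*)-q^\top u^*$ whenever $\|q-p^*\|_\infty\le1/\kappa$. This applies to $p$ and to $p+\delta \mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Therefore

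$$u_j^*=\frac{W(p)-W(p+\delta \mathbf e_j)}{\delta}\in F.\qquad∎$$

**Lemma 6.** *The field $F$ is real closed.*

*Proof.* Call an element of $M$ *finite* if it is bounded by an integer, and write $\operatorname{st}$ for its standard part in $\mathbb R$. The finite elements of $F$ form a convex valuation ring $V$ with residue field $\operatorname{st}V$.

Let $q\in V[t]$, and let $\rho\in\mathbb R$ be a simple root of $\operatorname{st}q$. By the intermediate value property in $M$, $q$ has a root $t^*\in M$ with standard part $\rho$. The derivative $q'(t^*)$ is not infinitesimal. Apply Lemma 4 with $\Lambda=V$ and $I=\emptyset$. All entries of $u^*$, $B$ and $J$ are finite, and $\det J=\pm q'(t^*)$, so $\kappa$ is finite. We can therefore choose $\delta,R,p$ rational in Lemma 5, and we obtain $t^*\in F$.

It follows that $V$ is henselian. It also follows that $\operatorname{st}V$ contains every real number algebraic over it, so the residue field is real closed. The value group is divisible, since positive elements of $F$ have roots of all orders by Lemma 3. An ordered field with a henselian convex valuation ring, real closed residue field and divisible value group is real closed (Engler and Prestel 2005, §4.3). ∎

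By Tarski's theorem, Lemma 6 proves Proposition 2 in case (b).

### B.3 Accurate guesses in the exponential case

Let $T$ be the theory of the real ordered field with $\exp$ restricted to $[-1,1]$. Then $M$ is a model of $T$. In this subsection, *submodel* means an elementary $T$-submodel of $M$, and $\langle S\rangle$ is the $T$-definable closure of $S$. We write $N\langle t\rangle$ for $\langle N\cup\{t\}\rangle$. We use the following published results.

**(R1)** $T$ is o-minimal and polynomially bounded (van den Dries 1986). Consequently, $\langle S\rangle$ is the smallest submodel containing $S$. This closure operation has the exchange property, so submodels have a well-defined rank. Also $\langle\emptyset\rangle\subseteq\mathbb R$.

**(R2)** Let $N=\langle a\rangle$ for a finite tuple $a$. Every element of $N$ is a coordinate of a nonsingular zero $w$, with coordinates in $N$, of a square system of polynomials over $\mathbb Q(a)$ in the $w_j$ and some $e^{w_i}$ with $|w_i|\le1$ (Wilkie 1996; Jones and Wilkie 2008, §4). The cited results apply to the total function $\exp(1/(1+t^2))$. Adjoining variables $y$ with $y(1+t^2)=1$ gives the form stated here.

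**(R3)** Let $O$ be a convex subring of a submodel $N$, with maximal ideal $\mathfrak m$. A *lift* for $N$ is a submodel maximal among those contained in $O$. Every element of $O$ is congruent modulo $\mathfrak m$ to exactly one element of any given lift (van den Dries and Lewenberg 1995, §§2 and 4). In particular, $\mathfrak m$ consists of the elements of $N$ whose absolute value is below every positive element of the lift.

**(R4)** In (R3), suppose $N=N_0\langle t\rangle$ for a submodel $N_0\not\subseteq O$. Let $k_0$ be a lift for $N_0$ with respect to $O\cap N_0$, and suppose a lift $k$ for $N$ strictly contains $k_0$. Then $k$ has rank one over $k_0$. Moreover, there are $\alpha,\beta\in N_0$ such that $\alpha t+\beta$ lies in $O$ and is congruent to no element of $k_0$. These are the Wilkie inequality (van den Dries 1997, §5) and the residue property (van den Dries and Speissegger 2000, §§9–10; see also Freni 2024).

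**(R5)** A submodel closed under $\exp$ and $\log$ satisfies the theory of $\mathbb R_{\exp}$ (Ressayre 1993; van den Dries, Macintyre, and Marker 1994, (4.10)). That theory is model complete (Wilkie 1996), so the submodel is elementary in $M$ for the unrestricted exponential as well.

We will prove by induction on $n$ that $\langle a_1,\dots,a_n\rangle\subseteq F$ for all $a_i\in F$. The next two lemmas use the inductive hypothesis in the following form.

> **(H)** $N=\langle a_1,\dots,a_n\rangle$ has rank $n$, all $a_i$ lie in $F$, and $\langle S\rangle\subseteq F$ for every $S\subseteq F$ with fewer than $n$ elements.

**Lemma 7 (Coarse guesses).** *Assume (H), and let $O\ne N$ be a convex subring of $N$. Every element of $O$ is congruent modulo $\mathfrak m$ to an element of $F\cap N$.*

*Proof.* An archimedean field has no proper convex subring, so $n\ge1$. Let $N_0=\langle a_1,\dots,a_{n-1}\rangle\subseteq F$. Since $\langle\emptyset\rangle\subseteq O$, Zorn's lemma gives a lift $k_0$ for $N_0$ and a lift $k\supseteq k_0$ for $N$. As $k\neq N$, the rank of $k$ is less than $n$. If $k=k_0$, then $k\subseteq F$, and (R3) finishes the proof.

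Suppose $k\ne k_0$. Then $N_0\not\subseteq O$, since otherwise $k_0=N_0$ and $k$ would have rank $n$. By (R4), some $s=\alpha a_n+\beta\in F\cap O$ is congruent to an element $s'\in k\setminus k_0$, and $k=k_0\langle s'\rangle$.

Every element of $k$ has the form $\varphi(s')$ for a function $\varphi$ that is $T$-definable over $k_0$. By o-minimality, the discontinuities of $\varphi$ are finite in number and lie in $k_0$. So $\varphi$ is continuous at $s'$. For each positive $\varepsilon\in k$, there is thus a positive $\delta\in k$ such that

$$|y-s'|<\delta\ \Longrightarrow\ |\varphi(y)-\varphi(s')|<\varepsilon.$$

This holds in $k$, and hence in $N$. Since $s-s'\in\mathfrak m$, we can take $y=s$ for every $\varepsilon$. Therefore $\varphi(s)-\varphi(s')\in\mathfrak m$.

Finally, $\varphi(s)$ lies in $k_0\langle s\rangle$. This submodel is generated by $\operatorname{rank}k_0+1=\operatorname{rank}k<n$ elements of $F$, so (H) gives $\varphi(s)\in F$. Now apply (R3). ∎

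**Lemma 8 (Accurate guesses).** *Under (H), $F\cap N$ is dense in $N$.*

*Proof.* If $N$ is archimedean, $\mathbb Q$ is dense in it. Otherwise, take $y\in N$ and a positive $\varepsilon\in N$. By (R2) and Lemma 4, $y$ is a coordinate of a nonsingular zero $u^*\in N^\nu$ of a standard system $G$ over $F\cap N$. Moreover, $|u_j^*|\le1$ whenever $h_j=\exp$.

Let $J=DG(u^*)$. Choose $\omega\in N$ larger than $1/\varepsilon$, $\|J^{-1}\|$, $\|B\|$ and every integer. Then

$$O=\{t\in N:|t|^r<\omega\text{ for all integers }r\ge1\}$$

is a proper convex subring. Its maximal ideal consists of the $t$ with $|t|^r\le1/\omega$ for some $r$.

For each $j$ with $h_j=\exp$, Lemma 7 gives $c_j\in F\cap N$ with $c_j-u_j^*\in\mathfrak m$. Choose an integer $r\ge2$ such that $|c_j-u_j^*|^r\le\omega^{-6}$ for all these $j$. In $G$, replace each exponential by its Taylor polynomial of degree $r$ at $c_j$. We have $e^{c_j}\in F$ by Lemma 3, and $e^{c_j}=(e^{c_j/2})^2\in N$ because $|c_j|\le2$. The resulting polynomial map $\tilde G$ therefore has coefficients in $F\cap N$.

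Taylor's theorem transfers to $N$. It gives an integer $C$ such that, for $\|u-u^*\|\le1$,

$$\|\tilde G(u^*)\|\le C\omega^{-5},\qquad \|D\tilde G(u)-J\|\le C\omega^{-5}+C\omega\|u-u^*\|.$$

Put $\Phi(u)=u-J^{-1}\tilde G(u)$. On the ball $\|u-u^*\|\le\omega^{-3}$ we have

$$\|D\Phi(u)\|\le 2C/\omega<\tfrac12,\qquad \|\Phi(u^*)-u^*\|\le C\omega^{-4}<\tfrac12\omega^{-3}.$$

Over $\mathbb R$, these two bounds guarantee a fixed point in the ball by the contraction principle. For polynomial maps of fixed degree and dimension this implication is first-order, so it holds in the real closed field $N$. Let $\tilde u\in N^\nu$ be the fixed point.

Then $\tilde G(\tilde u)=0$, and $D\tilde G(\tilde u)=J(I-D\Phi(\tilde u))$ is invertible. A nonsingular zero of a square polynomial system is algebraic over the coefficient field. By Lemma 6, $\tilde u\in F^\nu$. Since $\|\tilde u-u^*\|\le\omega^{-3}<\varepsilon$, one of its coordinates approximates $y$ as required. ∎

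**Proof of Proposition 2 in case (c).** We show by induction on $n\ge0$ that $N=\langle a_1,\dots,a_n\rangle\subseteq F$ for all $a_i\in F$. If $N$ has rank less than $n$, this follows from the inductive hypothesis. Otherwise (H) holds.

Let $y\in N$. By (R2) and Lemma 4, it is a coordinate of a nonsingular zero $u^*\in N^\nu$ of a standard system over $F\cap N$, with all exponentials evaluated in $[-1,1]$. The quantities $p^*$ and $\kappa$ of Lemma 5 then lie in $N$. By Lemma 8, suitable $\delta$, $R$ and $p$ exist in $F\cap N$. Lemma 5 gives $y\in F$, completing the induction.

Thus $F=\langle F\rangle$ is a submodel. It is closed under $\exp$ and $\log$ by Lemma 3, so (R5) applies. ∎

### B.4 Proof of Theorem 1

It remains to prove sufficiency in (b) and (c). First let $f:\mathbb R^d\to\mathbb R$ be definable in $\mathcal R$ without constants. We show that $f\in\mathcal P$.

Let $\mathcal P_d$ be the countable set of functions in $\mathcal P$ with $d$ arguments. For $a\in M^d$, the set $F_a=\{g(a):g\in\mathcal P_d\}$ is $\mathcal P$-closed and contains the coordinates of $a$. By Proposition 2 it is elementary in $M$. Hence $f(a)=g_a(a)$ for some $g_a\in\mathcal P_d$.

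Suppose $a'\in M^d$ is a zero of every function in $\mathcal P_d$ that vanishes at $a$. Then $g(a)\mapsto g(a')$ is a well-defined surjective field homomorphism $F_a\to F_{a'}$, and so an isomorphism. It commutes with every function in $\mathcal P$, so it preserves the order and, in case (c), the exponential. Both fields are elementary in $M$. Therefore $a$ and $a'$ satisfy the same formulas, and in particular $f(a')=g_a(a')$.

By saturation, finitely many of these vanishing conditions already imply this equality. Their sum of squares is a function $q_a\in\mathcal P_d$ with

$$q_a(a)=0,\qquad q_a(x)=0\ \Longrightarrow\ f(x)=g_a(x)\quad\text{for all }x\in M^d.$$

The zero sets of the $q_a$ cover $M^d$. By saturation again, finitely many of them cover it. Denote the corresponding pairs by $(q_i,g_i)$. Then, on $M^d$ and hence on $\mathbb R^d$,

$$f=\sum_i g_i\,\mathbf 1[q_i=0]\prod_{j<i}\big(1-\mathbf 1[q_j=0]\big).$$

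By Lemmas 2 and 3, $f\in\mathcal P$.

For general $f$, extend it by zero outside $X$ and treat each coordinate separately. If its definition uses real constants $\theta_0$, replace them by variables $\theta$, assigning the value zero wherever the formula does not specify a unique value. Pin this function of $(x,\theta)$ and then substitute $\theta=\theta_0$.

Finally, the solution set of a pinning system is nonempty, closed and convex. Minimizing $\sum_jt_j$ subject to that system and $(t_j,1,z_j)\in\mathcal Q$ selects its unique point $z$ of least Euclidean norm, with $t_j=z_j^2$. This program has exactly one minimizer and represents $f$. ∎

### B.5 Proofs of Corollaries 1 and 2

The set of global minimizers in Corollary 1 depends definably on $x$. Definable choice (van den Dries 1998, Ch. 6) gives a definable selection wherever this set is nonempty. The selection is semialgebraic if the data are. Apply Theorem 1.

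For Corollary 2, the first paragraph of B.1 applies to arbitrary semialgebraic or definable cones. Semidefinite cones are semialgebraic. Power cones are definable, and so are quantum relative entropy cones, by spectral decomposition. Apply Theorem 1. The restriction of $\sin$ to $[0,1]$ is not definable in $\mathbb R_{\exp}$ (Bianconi 1997). ∎

## C Proofs in Section "The role of depth"

### C.1 Proof of Theorem 2

For (a), pin each layer in size $O(s)$ by Lemma 1, and apply Lemma 2 a total of $L-1$ times.

For (b), the equations $z_k=x$ and $z_j=xz_{j+1}$, $1\le j<k$, pin $x^k$. Composing $L$ copies gives $x^{k^L}$. Suppose one LP with $n_z$ variables represents this function. One of the finitely many formulas (4) then holds at infinitely many inputs. Hence $p_1=x^{k^L}q$ as polynomials, with $q\neq0$, and $n_z\ge\deg p_1\ge k^L$. ∎

### C.2 Proof of Proposition 1

Let $(u^*,v^*)$ be the result of (2) at $x$, and choose subgradients $p_i\in\partial h_i(u_i^*)$. By compactness, $|p_i|\le P$ for a constant $P$ independent of $x$. Define, in decreasing order of $j$,

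$$\mu_j=\lambda_j+\sum_{i>j}\mu_ip_ia_{ij}.$$

Once $\lambda_{j+1},\dots,\lambda_n$ are fixed, the sum is bounded for $p\in[-P,P]^n$. We can thus choose $\lambda_j>0$ so that $\mu_j\ge1$ on that cube.

For any feasible $(u,v)$, convexity gives

$$g_i:=(v_i-v_i^*)-p_i\sum_{j<i}a_{ij}(v_j-v_j^*)\ge0.$$

By the definition of $\mu$,

$$\sum_i\lambda_i(v_i-v_i^*)=\sum_i\mu_ig_i\ge0.$$

Equality forces $g=0$, and then $v=v^*$ and $u=u^*$ by induction on $i$. Running (2) with $v_i=h_i(u_i)+\varepsilon$, for small $\varepsilon>0$, gives a Slater point. ∎
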